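# A SHORT PROOF OF THE RANK CRITERION FOR SUBSPACE PENALIZED SPARSE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace penalized sparse learning (SPL), proposed by Yoo, Kim, Im and Ye for EEG/MEG imaging, rests on a rank criterion. Suppose that noiseless data of rank $r$ come from $k$ sources and that any $2k-r+1$ leadfield columns are independent. Then, among sets of at least $k$ columns, the true support uniquely minimizes the rank after projection onto the noise subspace. This paper proves the criterion in full by one dimension count. It also examines the accompanying theorem on local minimizers. That theorem holds for the penalized least squares cost with any positive regularization weight, but an explicit example shows that both of its parts fail for the equality constrained problem.

***Index Terms***— EEG/MEG source imaging, joint sparse recovery, rank criterion, M-SBL

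## 1. INTRODUCTION

EEG/MEG source imaging infers currents in the brain from a small number of external sensors. Without noise, $N$ snapshots obey

$$Y=AX_*, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is the leadfield matrix and $X_*\in\mathbb R^{n\times N}$ has $k$ nonzero rows. Correlation among the sources can make $r=\operatorname{rank}(Y)$ smaller than $k$. For this situation, Yoo *et al.* [1] modified multiple sparse Bayesian learning (M-SBL) [2] with a penalty derived from a rank criterion [1, Theorem 2.1]. We regard this criterion as their main theorem, and we also treat their other one, [1, Theorem 2.2]. Neither is proved in [1].

The closest earlier proof is that of Ye, Kim and Bresler [3, Theorem 3.1]. It reduces to sets of size $k$ and uses rank and nullity to produce a second sparse solution. It then selects $r$ independent rows of $X_*$ and constructs sparse test vectors to identify the support one index at a time. This last stage can be replaced by the rank-aware uniqueness theorem, which goes back to Wax and Ziskind [4] and appears in [5, 6], but that theorem needs its own proof. The ranks of the augmented matrices $[A_I\ Y]$ were studied in [7, 8] for nonzero rows in general position.

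This paper merges all these stages into one observation: two subspaces of dimension at most $k$ that contain the range of $Y$ span at most $2k-r$ dimensions. The count is a coordinate-free relative of the nullity counts that we recall from [4, 5], and the augmented subspace comes from [7, 9]. The simplification is to apply the count directly to that subspace. The minimum and its uniqueness then follow together, with no reduction, row selection, test vectors or outside uniqueness theorem.

## 2. SUBSPACE PENALIZED SPARSE LEARNING

### 2.1. Notation and the Penalty: A Review

We write $R(\cdot)$ for the range, $\mathbf a_i$ for a column of $A$, and $\mathbf x^i$ for a row of $X$. The submatrices $A_I$ and $X^I$ collect the columns and rows indexed by $I$, and $\operatorname{supp}X$ indexes the nonzero rows. Throughout,

$$T=\operatorname{supp}X_*,\qquad k=|T|,\qquad r=\operatorname{rank}(Y)\le k,$$

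and the columns of $Q$ form an orthonormal basis of $R(Y)^\perp$.

The hypothesis $0\le\delta^L_{2k-r+1}(A)<1$ of [1] asks that $\|A\mathbf x\|^2\ge(1-\delta)\|\mathbf x\|^2$, for some $\delta<1$, on vectors with at most $2k-r+1$ nonzero entries. Equivalently:

**(H)** Any $2k-r+1$ or fewer columns of $A$ are linearly independent.

With $\mathbf b_i=Q^*\mathbf a_i$ and $\epsilon>0$, the SPL penalty is

$$g(X)=\inf_{\boldsymbol\gamma\ge0}\ \sum_i\frac{\|\mathbf x^i\|^2}{\gamma_i}+N\log|M_{\boldsymbol\gamma}|,\qquad M_{\boldsymbol\gamma}=\epsilon\,\mathrm{Id}+\sum_i\gamma_i\mathbf b_i\mathbf b_i^*, \tag{2}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. The cost defined in [1] is

$$\mathcal L(X)=\|Y-AX\|_F^2+\lambda g(X),\qquad\lambda>0. \tag{3}$$

### 2.2. The Rank Criterion

**Theorem 2.1** *Let $Y=AX_*$ and assume (H). Then*

$$\min_{|I|\ge k}\operatorname{rank}(Q^*A_I)=k-r,$$

*and $I=\operatorname{supp}X_*$ is the only minimizer.*

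*Proof.* Put $V_I=R(Y)+R(A_I)$. Since $Q^*$ has kernel $R(Y)$,

$$\operatorname{rank}(Q^*A_I)=\dim V_I-r.$$

By (H), $V_T=R(A_T)$ has dimension $k$. It remains to show that $|I|\ge k$ and $\dim V_I\le k$ force $I=T$.

Both $V_I$ and $V_T$ contain $R(Y)$, so

$$\dim(V_I+V_T)\le 2k-r.$$

By (H), this sum cannot contain $2k-r+1$ columns of $A$. It contains the columns indexed by $I\cup T$, so these are fewer than $2k-r+1$ and are therefore independent.

In particular, the $|I|\ge k$ columns of $A_I$ form a basis of $V_I$. Thus $|I|=k$, and $Y$ can be expanded in these columns. Expansions in the independent columns of $A_{I\cup T}$ are unique, so this expansion is $Y=AX_*$. Hence $T\subseteq I$, and $I=T$. ∎

This is the whole proof of [1, Theorem 2.1], and it does not need the assumption made there that the columns of $Y$ are independent.

The uniqueness theorem of [4, 5] is a consequence. If $AZ=Y$ and $Z$ has at most $k$ nonzero rows, choose $I\supseteq\operatorname{supp}Z$ of size $k$. Then $\dim V_I\le k$, so $I=T$ and $Z=X_*$.

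### 2.3. Results on Local Minimizers

The second theorem of [1] assumes (H) and concerns a matrix $X$ with support $S$, where $k<|S|\le m$ and $X^S=A_S^\dagger Y$. We evaluate its quantities at the minimizing $\boldsymbol\gamma$ in (2). Let $\Psi=M_{\boldsymbol\gamma}^{-1}$, and let $\Psi_{\setminus i}$ be the same inverse with the $i$-th term of $M_{\boldsymbol\gamma}$ omitted. Put $\mathbf u^i=\mathbf x^i/\|\mathbf x^i\|$ and $(v_{ij})_{i\in S}=A_S^\dagger\mathbf a_j$. The theorem asserts that $X$ is not a local minimizer in two cases.

**(a)** For some $j\notin S$,

$$\Big\|\sum_{i\in S}\Big(\frac{\mathbf b_i^*\Psi_{\setminus i}\mathbf b_i}{\mathbf b_j^*\Psi\mathbf b_j}\Big)^{1/2}v_{ij}\mathbf u^i\Big\|^2>1. \tag{4}$$

This is condition (10) of [1], with the quadratic form written as a squared norm.

**(b)** $\operatorname{rank}(Q^*A_S)\le m-r$, $|S\cap T|\ge k-r$, and $\epsilon$ is sufficiently small.

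The statement does not name the problem being minimized. We consider both the cost (3) and its noiseless counterpart

$$\min_X g(X)\quad\text{subject to }AX=Y. \tag{5}$$

Our tool adapts the reweighted $\ell_1$ description of sparse Bayesian learning due to Wipf and Nagarajan [10]; see also [11]. For symmetric positive definite $P$ of order $m-r$, set

$$F(X,P)=2\sqrt N\sum_i\|P\mathbf b_i\|\,\|\mathbf x^i\|+N\big(\epsilon\|P\|_F^2-2\log|P|-(m-r)\big).$$

**Lemma 2.2** *For $\epsilon>0$ we have $g(X)=\min_PF(X,P)$. The minimizer $P_X$ is unique and continuous in $X$. With $\omega_i(X)=\|P_X\mathbf b_i\|$, all $X$ and $Z$ satisfy*

$$\sum_i\omega_i(Z)\big(\|\mathbf z^i\|-\|\mathbf x^i\|\big)\le\frac{g(Z)-g(X)}{2\sqrt N}\le\sum_i\omega_i(X)\big(\|\mathbf z^i\|-\|\mathbf x^i\|\big). \tag{6}$$

*Whenever (2) is attained, $\Psi=P_X^2$. If no $\mathbf b_i$ vanishes, it is attained exactly at $\gamma_i=\|\mathbf x^i\|/(\sqrt N\,\omega_i(X))$.*

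*Proof.* For positive definite $M$, applying $\log t\le t-1$ to the eigenvalues of $PMP$ gives

$$\log|M|=\min_P\ \operatorname{Tr}(P^2M)-2\log|P|-(m-r),$$

with equality exactly at $P^2=M^{-1}$. Insert this in (2), and take the infimum over each $\gamma_i$ first. The arithmetic-geometric mean inequality gives $g(X)=\inf_PF(X,P)$.

The function $F$ is continuous and strictly convex in $P$. It tends to infinity, uniformly in $X$, when an eigenvalue of $P$ tends to $0$ or $\infty$. Hence $P_X$ exists, is unique, and is continuous in $X$. The statements about $\Psi$ and $\boldsymbol\gamma$ are the equality cases of the two inequalities just used. Finally, (6) follows from $g(X)\le F(X,P_Z)$ and $g(Z)\le F(Z,P_X)$. ∎

For the cost (3), the asserted conclusion holds even without (a) or (b).

**Theorem 2.3** *Let $Y=AX_*$ and assume (H). Suppose $S=\operatorname{supp}X$, $|S|>k$ and $X^S=A_S^\dagger Y$. Then, for every $\lambda>0$ and $\epsilon>0$, $X$ is not a local minimizer of (3).*

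*Proof.* By (H), at most $r$ columns of $A$ lie in $R(Y)$. Since $|S|>r$, the number $c=\sum_i\omega_i(X)\|\mathbf x^i\|$ is positive. The residual $Y-AX$ is orthogonal to $AX$, so (6) gives

$$\mathcal L((1-t)X)-\mathcal L(X)\le t^2\|AX\|_F^2-2\lambda\sqrt N\,c\,t<0$$

for small $t>0$. ∎

This descent is plain shrinkage, so it shows no advantage over M-SBL. The comparison intended in [1] appears to concern (5), where shrinkage is infeasible. There, (a) and (b) are both insufficient, as Section 3 shows. The following test is valid.

**Theorem 2.4** *Let $\epsilon>0$, $AX=Y$ and $S=\operatorname{supp}X$. Write $\omega_i=\omega_i(X)$ and $\eta_j=\|\sum_{i\in S}\omega_iv_{ij}\mathbf u^i\|$.*

1. *If $\mathbf a_j\in R(A_S)$ and $\eta_j>\omega_j$ for some $j\notin S$, then $X$ is not a local minimizer of (5).*
2. *If $A_S$ is square and invertible and $\eta_j<\omega_j$ for all $j\notin S$, then $X$ is a strict local minimizer of (5).*

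*Proof.* For part 1, let $\mathbf u=\eta_j^{-1}\sum_{i\in S}\omega_iv_{ij}\mathbf u^i$. Define $Z$ by $\mathbf z^j=t\mathbf u$ and $\mathbf z^i=\mathbf x^i-tv_{ij}\mathbf u$ for $i\in S$, with all other rows zero. Then $AZ=Y$. The upper bound in (6) is $t(\omega_j-\eta_j)+O(t^2)$, which is negative for small $t>0$.

For part 2, a feasible $Z\ne X$ has a nonzero row outside $S$, and $\mathbf z^i-\mathbf x^i=-\sum_{j\notin S}v_{ij}\mathbf z^j$ for $i\in S$. Since $\|\mathbf z^i\|-\|\mathbf x^i\|\ge\langle\mathbf u^i,\mathbf z^i-\mathbf x^i\rangle$, the lower bound in (6) is at least

$$\sum_{j\notin S}\Big(\omega_j(Z)-\Big\|\sum_{i\in S}\omega_i(Z)v_{ij}\mathbf u^i\Big\|\Big)\|\mathbf z^j\|.$$

By continuity, every bracket is positive for $Z$ near $X$. ∎

When (2) is attained and $\mathbf b_j\neq0$, the inequality $\eta_j>\omega_j$ is exactly (4) with $\Psi$ in place of $\Psi_{\setminus i}$.

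### 2.4. Extension to Dipole Moments

Now let each location contribute a block of $d$ columns, with $d=3$ for a freely oriented dipole. Let $T$, $I$ and $k$ refer to blocks. Assume that the columns of any $s=2k-\lceil r/d\rceil+1$ or fewer blocks are jointly independent. Then, for noiseless data,

$$\min_{|I|\ge k}\operatorname{rank}(Q^*A_I)=dk-r,$$

and $T$ is the only minimizer.

Indeed, $r\le dk$ gives $s>k$, so $\dim V_T=dk$. If $|I|\ge k$ and $\dim V_I\le dk$, then $\dim(V_I+V_T)\le2dk-r<ds$. The columns of the blocks in $I\cup T$ are therefore independent, and the last paragraph of the proof of Theorem 2.1 applies.

## 3. A COUNTEREXAMPLE FOR THE CONSTRAINED PROBLEM

### 3.1. Construction

Take $N=r=1$, $k=2$ and

$$A=\begin{bmatrix}1&0&0&0&-3/2\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\end{bmatrix},\qquad X_*=\begin{bmatrix}5/2\\0\\0\\0\\1\end{bmatrix},\qquad X=\begin{bmatrix}1\\1\\1\\1\\0\end{bmatrix}.$$

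Then $Y=AX_*=AX=(1,1,1,1)^*$. Any four columns of $A$ are independent, so (H) holds and $X_*$ is the sparsest solution. For $S=\{1,2,3,4\}$ we have $X^S=A_S^\dagger Y$, $\operatorname{rank}(Q^*A_S)=3=m-r$ and $|S\cap T|=1=k-r$. Thus the rank and support conditions in (b) hold.

### 3.2. Verification

Here $\sum_{i\le4}\mathbf b_i\mathbf b_i^*=\mathrm{Id}$, $\|\mathbf b_i\|=\sqrt3/2$ for $i\le4$, and $\mathbf b_5=-\frac52\mathbf b_1$. The gradient of $F(X,\cdot)$ at $\alpha\,\mathrm{Id}$ is

$$\big(4/\sqrt3+2\epsilon\alpha-2/\alpha\big)\mathrm{Id}.$$

By convexity, $P_X=\alpha\,\mathrm{Id}$ for the unique $\alpha>0$ at which this vanishes. Putting $\omega=\sqrt3\,\alpha/2$, we obtain

$$\omega_1=\dots=\omega_4=\omega,\qquad\omega_5=\tfrac52\omega,\qquad\epsilon\omega^2+\omega=\tfrac34.$$

Since $\eta_5=\frac32\omega<\omega_5$, Theorem 2.4 shows that $X$ is a strict local minimizer of (5) for every $\epsilon>0$. This refutes (b) for problem (5).

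Next, $\gamma_i=1/\omega$ for $i\le4$ by Lemma 2.2. The Sherman–Morrison formula gives $\mathbf b_i^*\Psi_{\setminus i}\mathbf b_i=\omega^2/(1-\omega)$, so the left side of (4) equals

$$\frac{9}{25(1-\omega)}.$$

For $0<\epsilon\le1/4$ we have $\omega\ge\sqrt7-2>16/25$, and this quantity exceeds $1$. This refutes (a) for problem (5).

## 4. CONCLUSIONS

Under the original hypotheses of noiseless data and (H), the rank criterion of [1] follows from the single bound $\dim(V_I+V_T)\le2k-r$. The same bound yields rank-aware uniqueness and, under a block independence condition, the dipole version. The local minimizer theorem of [1] holds for the penalized cost with $\lambda>0$. For the equality constrained problem it is false as printed, and Theorem 2.4 gives a corrected form of its first part.
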